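# Episodes, single transitions and the number of batches in deterministic Lipschitz reinforcement learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study deterministic control problems with $m\ge2$ actions, a bounded $d$-dimensional state space, a fixed initial state in its interior, Lipschitz rewards, and $L$-Lipschitz dynamics with $L>1$. The system is observed without noise through two kinds of experiments: episodes from the initial state, and single transitions from freely chosen states. For any budget of each kind and any number $R$ of batches, we determine the longest horizon over which a fixed regret can be guaranteed, up to an additive term $O(\log\log n)$, where $n$ is the larger budget.

Let $1/\kappa=1/\log m+1/(d\log L)$, $q=\kappa/\log m$ and $p=1-q$. Up to factors polynomial in the horizon $T$, the worst-case sample complexity is $e^{\kappa T/(1-q^R)}$ with single transitions, $e^{\kappa T/(1-p^R)}$ with episodes, and $e^{\kappa T}$ with both. On convex state spaces, the Voronoi reinforcement learning algorithm attains the last bound from one randomly drawn batch, and no adaptive strategy improves on it by more than a polynomial factor.

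## 1 Problem statement

Let $\mathcal X$ be a bounded subset of $(\mathbb R^d,\|\cdot\|)$, for an arbitrary norm, and let $x_0$ be an interior point of $\mathcal X$. The action space is $\mathcal U=\{0,\dots,m-1\}$ with $m\ge2$. Two constants $L>1$ and $L_\rho>0$ are given.

**Definition 1.1 (Admissible system)**
An admissible system is a pair $f:\mathcal X\times\mathcal U\to\mathcal X$, $\rho:\mathcal X\times\mathcal U\to\mathbb R$ such that, for every $u$, $f(\cdot,u)$ is $L$-Lipschitz and $\rho(\cdot,u)$ is $L_\rho$-Lipschitz.

**Definition 1.2 (Return and regret)**
The return of $\mathbf u\in\mathcal U^T$ is
$$J^{\mathbf u}=\sum_{t=0}^{T-1}\rho(x_t,u_t),\qquad x_{t+1}=f(x_t,u_t).\tag{1}$$
Its regret is $\max_{\mathbf v}J^{\mathbf v}-J^{\mathbf u}$. A policy selects each action from the states and rewards seen so far. Its regret is that of the sequence it plays.

The pair $(f,\rho)$ is unknown and must be learned from experiments.

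**Definition 1.3 (Experiments)**
A *single transition* takes any $(x,u)\in\mathcal X\times\mathcal U$ and reports $f(x,u)$ and $\rho(x,u)$. An *episode* takes a policy, runs it from $x_0$ for $T$ stages, and reports all states and rewards.

**Definition 1.4 ($R$-batch strategy)**
An $R$-batch strategy with budget $(n_e,n_s)$ performs at most $n_e$ episodes and $n_s$ single transitions in total, grouped into $R$ batches. The experiments of a batch may depend on a random seed and on the outcomes of earlier batches only. The strategy then outputs a policy.

Given $\varepsilon>0$, we ask for which horizons some $R$-batch strategy has regret at most $\varepsilon$ on every admissible system.

Logarithms are natural. We write
$$\lambda=\log L,\quad \mu=\log m,\quad \nu=d\lambda,\quad p=\frac{\mu}{\mu+\nu},\quad q=\frac{\nu}{\mu+\nu},\quad \kappa=\frac{\mu\nu}{\mu+\nu},$$
$$n=\max(n_e,n_s),\quad a=\log\max(n_e,1),\quad b=\log\max(n_s,1),\quad \ell=\log\log n .$$
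Constants, including those in $O(\cdot)$, may depend on $\mathcal X$, the norm, $x_0$, $m$, $L$, $L_\rho$ and $\varepsilon$. They never depend on $T$, $R$, $n_e$ or $n_s$. Throughout, $n$ exceeds a large constant $n_0$.

## 2 Sample generation for model learning

Fonteneau and Ernst [1] introduced the Voronoi reinforcement learning (VRL) algorithm, which plans exactly in the nearest-neighbour model of a sample of transitions. They proved that it is consistent as the sample becomes dense. The question of which transitions to collect was taken up in [2].

Two sufficient sample sizes are classical. Model errors grow at most like $L^t$ [3, Theorem 1], so a grid of about $L^{dT}$ single transitions is enough. Exhaustive search needs $m^T$ episodes, and its discounted counterpart gives the planning rate $n^{-\log(1/\gamma)/\log m}$ of [4].

We show that these two kinds of data are complementary. Episodes resolve the beginning of the horizon, where errors are amplified most but reachable states are few. Single transitions resolve the end, where a coarse model suffices. One batch containing both is as good, up to polynomial factors, as fully adaptive experimentation. Either kind alone loses an exponential factor for every fixed number of batches, and we compute the exponent.

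The algorithmic ingredients have precedents. Exact lookahead followed by an approximate value function is standard [5], and is combined with nearest neighbours in [6]. Merging nearby states in a forward search is used in motion planning [7, 8]; see [9] for recent work on forward tree search. Sampling around a coarsely predicted trajectory goes back to parallel ODE integration [10].

Our lower bounds adapt pointer chasing [11] and combination locks [12] to the geometry that a Lipschitz bound imposes. Limited adaptivity has been studied for linear MDPs [13] and for bandits [14, 15], where exponents also converge geometrically in the number of batches. To our knowledge, the exponents obtained here and the matching lower bounds are new.

## 3 The stage-wise VRL algorithm

With several batches, we let the Voronoi partition depend on the stage.

**Definition 3.1 (Stage-wise Voronoi model)**
Let $P_0,\dots,P_{T-1}\subset\mathcal X$ be finite nonempty sets at whose points $f$ and $\rho$ are known for all actions. Let $\pi_t(x)$ be a point of $P_t$ nearest to $x$. The model trajectory and model return of $\mathbf u$ are
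$$\tilde x_0=x_0,\qquad \tilde x_{t+1}=f(\pi_t(\tilde x_t),u_t),\qquad \tilde J^{\mathbf u}=\sum_{t<T}\rho(\pi_t(\tilde x_t),u_t).$$
The model has *depth* $H$ if, for all $\mathbf u$ and all $t<T$,
$$\|\tilde x_t-\pi_t(\tilde x_t)\|\le L^{t-H}.\tag{2}$$

The algorithm outputs a sequence that maximizes $\tilde J^{\mathbf u}$. As in [1], it is found by backward induction over the cells.

It remains to choose the sets $P_t$. A $\delta$-net of a set is a subset that comes within $\delta$ of each of its points. By comparing volumes, any subset of a ball of radius $\varrho$ has a $\delta$-net of at most $(1+2\varrho/\delta)^d$ points, and we always use such nets. In particular, for $k\ge0$, any subset of $\mathcal X$ has an $L^{-k}$-net of at most $C_1e^{\nu k}$ points.

Let $R_0=O(\ell)$ be the least integer with $\max(p,q)^{R_0-1}\log n\le1$. Both strategies below replace $R$ by $\min(R,R_0)$, ignore stages $t\ge T$, and use
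$$y=\log n-(d+1)\ell .$$

### 3.1 Strategy for $n_s\ge n_e$

Set $k=\lfloor y/\nu\rfloor$ and let $G$ be an $L^{-k}$-net of $\mathcal X$. Define
$$s_1=\lfloor\min(a,y)/\mu\rfloor,\qquad s_{r+1}=\lfloor py/\mu+qs_r\rfloor,\qquad H_r=k+s_r.\tag{3}$$
The sequence $(s_r)$ is nondecreasing and bounded by $y/\mu$.

- **Batch 1.** Request all transitions from $G$. If $s_1\ge1$, run one episode for each choice of the first $s_1$ actions. For $t<s_1$, let $P_t$ be the set of states reachable at time $t$. For $t\ge s_1$, let $P_t=G$.
- **Batch $r+1$.** For each $t<s_{r+1}$ and each of the at most $m^t$ states $\tilde x_t$ of the current model, take an $L^{t-H_{r+1}}$-net of $\mathcal X\cap B(\tilde x_t,2tL^{t-H_r})$. Let the new $P_t$ be the union of these nets, and request all transitions from it. For $t\ge s_{r+1}$, let $P_t=G$.

We put $H=H_R$.

### 3.2 Strategy for $n_e>n_s$

Let $k_R$ be the largest integer in $[0,y/\nu]$ with $mC_1e^{\nu k_R}\le n_s$, or $0$ if there is none. Define
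$$k_r=\lfloor qy/\nu+pk_{r+1}\rfloor,\qquad H=k_1+\lfloor y/\mu\rfloor,\qquad t_0=0,\qquad t_r=H-k_r .\tag{4}$$
Then $t_0\le t_1\le\dots\le t_R$.

- **Batch $r$** (skipped if $t_r=t_{r-1}$). Let $P_{t_{r-1}}$ be an $L^{t_{r-1}-H}$-net of the model states at time $t_{r-1}$. Each of its points is reached at that time by a known action sequence in the true system. Replay this sequence, followed by each choice of the next $t_r-t_{r-1}$ actions. For $t_{r-1}<t<t_r$, let $P_t$ consist of all states that these episodes visit at time $t$.
- **Last stages.** For $t\ge t_R$, let $P_t$ be one fixed $L^{-k_R}$-net of $\mathcal X$. If $t_R<T$, all transitions from this net are requested in batch 1.

## 4 Theoretical analysis

**Definition 4.1 (Critical horizon)**
$$T_R=\Big(\frac1\mu+\frac1\nu\Big)\log n\;-\;q^{R-1}\,\frac{\log n-a}{\mu}\;-\;p^{R-1}\,\frac{\log n-b}{\nu}.\tag{5}$$

At most one of the last two terms is nonzero. For one batch, $T_1=a/\mu+b/\nu$. For $R\ge R_0$, $T_R=(\log n)/\kappa-O(1)$.

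**Theorem 4.2 (Longest learnable horizon)**
*In the setting of Section 1, there is a constant $C$ such that the following holds for all $R\ge1$ and all budgets with $n\ge n_0$.*

1. *If $T\le T_R-C\log\log n$, the deterministic strategy of Section 3 outputs an open-loop sequence with regret at most $\varepsilon$ on every admissible system.*
2. *If $T\ge T_R+C\log\log n$, then for every $R$-batch strategy there is an admissible system on which its regret exceeds $\varepsilon$ with probability at least $1/2$.*

Let $n^*$ be the least $n$ for which regret at most $\varepsilon$ can be guaranteed with probability greater than $1/2$.

**Corollary 4.3 (Sample complexity)**
*As $T\to\infty$, up to a term $O(\log T)$ that is uniform in $R$, the value of $\log n^*$ is as follows.*

| Experiments allowed | One batch | $R$ batches | Fully adaptive |
|---|---|---|---|
| Single transitions | $dT\log L$ | $\kappa T/(1-q^R)$ | $\kappa T$ |
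| Episodes | $T\log m$ | $\kappa T/(1-p^R)$ | $\kappa T$ |
| Both | $\kappa T$ | $\kappa T$ | $\kappa T$ |

For example, take $m=4$ and $d=L=2$. Up to polynomial factors, one batch of either kind needs $4^T$ experiments, while one mixed batch needs $2^T$. In general, single transitions need $(1+o(1))\log T/\log(1/q)$ batches to come within a polynomial factor of one mixed batch. For episodes, $q$ is replaced by $p$.

The last row requires neither a designed sample nor any change to the algorithm of [1].

**Theorem 4.4 (Optimality of VRL on a mixed batch)**
*Assume that $\mathcal X$ is convex. Pool $n$ episodes with independent uniform actions and $n$ single transitions drawn uniformly from $\mathcal X\times\mathcal U$. With probability at least $1-2/n$, the open-loop VRL algorithm of [1] has regret at most*
$$C\,L^T\Big(\frac{\log n}{n}\Big)^{\frac1d+\frac{\log L}{\log m}}.\tag{6}$$
*In particular, $n=O(Te^{\kappa T})$ suffices for regret $\varepsilon$.*

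**Corollary 4.5 (Discounted rewards)**
*Consider an infinite horizon, a discount factor $\gamma\in[1/L,1)$, rewards in $[0,1]$, and episodes of any finite length. The minimax expected regret of $R$-batch strategies lies between $\gamma^{T_R}(\log n)^{-C}$ and $\gamma^{T_R}(\log n)^{C}$, where $C$ also depends on $\gamma$.*

When $n_e=n_s=n$, this rate is $n^{-\log(1/\gamma)/\mu}\cdot n^{-\log(1/\gamma)/\nu}$, the product of the rates of tree search and of a grid.

We first establish a series of lemmas. The statements above are proved in Section 4.5.

### 4.1 Accuracy of the stage-wise model

**Lemma 4.6 (Propagation of errors)**
*If (2) holds at all stages before $t$, then $\|x_t-\tilde x_t\|\le tL^{t-H}$. In a model of depth $H$, the reward error at stage $t$ is at most $L_\rho(t+1)L^{t-H}$, and the algorithm has regret at most $2L_\rho T^2L^{T-H}$.*

**Proof.** If the first bound and (2) hold at stage $t$, then $\|x_t-\pi_t(\tilde x_t)\|\le(t+1)L^{t-H}$. Applying $f$ gives the first bound at stage $t+1$, and applying $\rho$ gives the reward error. The regret is at most $2\max_{\mathbf u}|J^{\mathbf u}-\tilde J^{\mathbf u}|$. ∎

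**Lemma 4.7 (Depth reached)**
*In both strategies, $H=T_R+O(\ell)$. If $T\le H$, they respect the budget and produce a model of depth $H$.*

**Proof.** Replacing $R$ by $\min(R,R_0)$ changes $T_R$ by $O(1)$, so assume $R\le R_0$.

*Strategy of Section 3.1.* We show that the model after batch $r$ has depth $H_r$. For $t\ge s_r$, the left side of (2) is at most $L^{-k}\le L^{t-H_r}$. After batch 1 it vanishes for $t<s_1$.

After batch $r+1$, argue by induction on $t<s_{r+1}$. By Lemma 4.6, the old and new model states of a given sequence both lie within $tL^{t-H_r}$ of the true state. The new state therefore lies in one of the sets that were covered, which gives (2).

The strategy uses at most $n_e$ episodes, and $O(e^y)$ single transitions in batch 1. By (3), $m^{s_{r+1}}L^{d(s_{r+1}-s_r)}\le e^y$. Hence batch $r+1$ uses at most
$$\sum_{t<s_{r+1}}m^{t+1}\big(1+4tL^{s_{r+1}-s_r}\big)^d=O\big((\log n)^de^y\big)=O(n/\log n)$$
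single transitions. As $R=O(\ell)$, the total is at most $n$. Iterating (3) gives
$$s_R=(1-q^{R-1})y/\mu+q^{R-1}s_1+O(1),$$
because the rounding errors sum to at most $1/p$. So $H=T_R+O(\ell)$.

*Strategy of Section 3.2.* For $t<t_R$, (2) holds at the stages $t_{r-1}$ by the choice of the net, and its left side vanishes at the other stages. For $t\ge t_R$ it is at most $L^{-k_R}\le L^{t-H}$.

Batch 1 uses at most $m^{t_1}\le e^y$ episodes. By (4), batch $r\ge2$ uses at most $C_1e^{\nu k_{r-1}}m^{k_{r-1}-k_r}\le C_1e^y$, so the total is at most $n$. Single transitions are needed only if $t_R<T\le H$. In that case $k_R\ge1$, and they fit the budget by the choice of $k_R$. Finally,
$$k_R=b/\nu+O(\ell),\qquad k_1=(1-p^{R-1})y/\nu+p^{R-1}k_R+O(1),$$
so $H=T_R+O(\ell)$. ∎

### 4.2 Reduction to needle problems

Fix a unit vector $\mathbf e$ and put
$$K=\lceil\log^2n\rceil,\qquad L'=(1-1/K)L,\qquad \Lambda=(1-1/K)L'.$$
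For large $n$ we have $\Lambda\ge\sqrt L$, and $\Lambda^i\ge L^i/16$ for $0\le i\le K$. So for any constant $C_0$ there is a constant integer $i_0$ such that
$$\Lambda^{i+i_0}\ge C_0L^i\qquad(0\le i\le K).\tag{7}$$
We choose linear coordinates in which $\|x\|\le|x|_\infty/2$.

**Lemma 4.8 (Radial interpolation)**
*Let $M,\varrho>0$ and $0\le\alpha_0,\alpha_1\le(1-1/K)M$. There is an $M$-Lipschitz map $\Phi:\mathbb R^d\to\mathbb R^d$ with $\Phi(x)=\alpha_0x$ for $\|x\|\le\varrho$ and $\Phi(x)=\alpha_1x$ for $\|x\|\ge K\varrho$.*

**Proof.** By scaling, take $\varrho=1$. Let $\Phi(x)=\theta(\|x\|)x$ with $\theta=\alpha_0$ on $[0,1]$. For $s\ge1$, set $M-\theta(s)=(M-\alpha_0)s$ if $\alpha_1\le\alpha_0$, and $M-\theta(s)=(M-\alpha_0)/s$ otherwise, until $\theta$ reaches $\alpha_1$. This happens at some $s\le K$, and $\theta$ is constant afterwards.

For both one-sided derivatives, $\theta(s)+s|\theta'(s)|\le M$. This quantity bounds the pointwise Lipschitz constant of $\Phi$ at points of norm $s$. ∎

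We will often modify an $M$-Lipschitz map inside finitely many balls with disjoint interiors. If the result is continuous and $M$-Lipschitz on each ball, then it is $M$-Lipschitz everywhere, as one sees by cutting a segment into pieces.

**Definition 4.9 (Needle problem)**
A needle problem of length $\tau\le K$ and size $\delta\in(0,1]$ is a sequence of maps $F_0,\dots,F_{\tau-1}:\mathbb R^d\times\mathcal U\to\mathbb R^d$, each $L'$-Lipschitz in the state, with the following properties. Every trajectory from $0$ stays in the unit ball and ends at $0$ or at $\delta\mathbf e$, and at least one ends at $\delta\mathbf e$. Its *duration* is $\tau+\lambda^{-1}\log(1/\delta)$.

In a needle problem, a single transition evaluates one $F_t$ at one state-action pair, and an episode runs a policy from $0$ through all $\tau$ stages.

**Lemma 4.10 (Time-invariant embedding)**
*Every needle problem of duration $D$ yields an admissible system with rewards in $[0,1]$ and the following properties.*

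1. *Each experiment on the system is simulated by at most one experiment of the same kind on the needle problem, by a rule that does not depend on the maps $F_t$.*
2. *Action sequences that end at $0$ earn no reward. Those that end at $\delta\mathbf e$ earn a fixed positive constant at each time $t\ge D+O(\ell)$.*

**Proof.** Translate so that $x_0=0$. Choose $\omega\in(0,1]$ with $B(0,3\omega)\subset\mathcal X$ and $L_\rho\omega\le1$. Let $\psi$ be a linear functional of norm one with $\psi(\mathbf e)=1$. Put
$$o_t=\frac{t\omega}{\tau}\mathbf e,\qquad h=\frac{(1-1/L)\,\omega}{2L(K+2)\tau}.$$
Stage $t$ will be copied at scale $h$ around $o_t$.

Take $\Phi$ from Lemma 4.8 with $M=L/L'$, $\varrho=1$, $\alpha_0=1$ and $\alpha_1=0$. Define
$$\bar F_t(x,u)=\begin{cases}F_t(\Phi(x),u),&\|x\|\le K,\\ \tfrac12(K+2-\|x\|)_+\,F_t(0,u),&\|x\|>K.\end{cases}$$
Comparison with a reachable state gives $\|F_t(0,u)\|\le1+L\le2L$. So $\bar F_t$ is $L$-Lipschitz, equals $F_t$ on the unit ball, and vanishes outside $B(0,K+2)$.

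For $t<\tau$, let $I_t$ be the interval of half-length $(K+2)h$ centred at $t\omega/\tau$. Define a continuous function $\beta$ that equals $(t+1)\omega/\tau$ on $I_t$, is affine between consecutive intervals, and is constant to the left of $I_0$. To the right of $I_{\tau-1}$, set $\beta(s)=\omega+\min(L(s-\omega)_+,\omega)$. The gaps between the intervals have length at least $\omega/(L\tau)$, so $\beta$ is $L$-Lipschitz. Set
$$f(x,u)=\beta(\psi(x))\,\mathbf e+h\sum_{t<\tau}\bar F_t\Big(\frac{x-o_t}{h},u\Big),\qquad \rho(x,u)=L_\rho\min\big((\psi(x)-\omega)_+,\omega\big).$$

The terms of the sum are supported in disjoint balls, on each of which $\beta\circ\psi$ is constant. Hence $f$ is $L$-Lipschitz, $\|f\|\le3\omega$, and a value of $f$ involves at most one value of one $F_t$.

For $t\le\tau$, the state of the system is $o_t$ plus $h$ times the state of the needle problem, and no reward is earned before time $\tau$. The point $o_\tau$ is fixed and has reward $0$. From $o_\tau+h\delta\mathbf e$, the state $i$ stages later is $o_\tau+\min(h\delta L^i,\omega)\mathbf e$, whatever the actions. Since $\log(1/h)=O(\ell)$, both claims follow. ∎

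**Definition 4.11 (Hard family)**
Given $R$ and a budget, a hard family is a finitely supported distribution on needle problems of a common length and size, under which the output of every $R$-batch strategy ends at $0$ with probability at least $1/2$.

By conditioning on the seed, it suffices to check this for deterministic strategies. In both constructions below, the last map vanishes except near one hidden target. We analyse the strategy on the *blank* problem, in which the last map is identically zero. If neither the experiments nor the output come near the target there, the strategy behaves in the same way on the needle problem and its output ends at $0$.

### 4.3 Lower bound when single transitions dominate

In the first construction, each branch of the action tree passes through a table of tiny random displacements. These are then amplified, so the strategy does not know where to read the next table until it has read the current one.

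**Lemma 4.12 (Displaced trees)**
*If $n_s\ge n_e$ and $R\le R_0$, there is a hard family of duration at most $T_R+O(\ell)$. For every budget and every $R$, there is a hard family of duration at most $(\log n)/\kappa+O(\ell)$.*

**Proof.** *Parameters.* Let $\sigma$ and $s_1$ be the least integers with $m^\sigma\ge4R(n+1)$ and $m^{s_1}\ge4(n_e+1)$. Put $s_{r+1}=\lceil p\sigma+qs_r\rceil$. Then $s_1\le\dots\le s_R\le\sigma$ and
$$m^{(\sigma-s_{r+1})/d}\le L^{s_{r+1}-s_r},\qquad s_R\le(1-q^{R-1})\sigma+q^{R-1}s_1+1/p.\tag{8}$$

*Addresses.* To a word $w\in\mathcal U^s$ assign the point $[w]\in[0,1)^d$ obtained by adding $w_j\,m^{-\lceil j/d\rceil}$ to coordinate $j\bmod d$, for $j=1,\dots,s$. The vector $[wu]-[w]$ depends only on $s$ and $u$. Translating by it will be called *writing* the action $u$.

Distinct words of length $s$ have addresses at least $c_1m^{-s/d}$ apart, for a constant $c_1\in(0,1]$. Put
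$$\varrho_s=\frac{c_1m^{-s/d}}{3K},\qquad \delta=\varrho_\sigma/4 .$$
The balls $B([w],K\varrho_s)$ with $|w|=s$ are disjoint. For $\alpha\in\{0,\Lambda\}$, modifying the identity by Lemma 4.8 therefore gives an $L'$-Lipschitz map $\Psi_{s,\alpha}$ that equals $[w]+\alpha(x-[w])$ on each $B([w],\varrho_s)$.

*Sites and tables.* By comparing volumes, a maximal $2\delta$-separated subset of $B(0,\varrho_{s_r}/2)$ has at least $(\varrho_{s_r}/4\delta)^d=m^{\sigma-s_r}$ points. Let $O_r$ consist of exactly that many of them. The *sites of level $r$* are the $m^\sigma$ points $[w]+o$ with $|w|=s_r$ and $o\in O_r$. Their open $\delta$-balls are disjoint and lie inside the balls $B([w],\varrho_{s_r})$.

Draw $\xi_0$ uniformly from $O_1$. For $1\le r<R$ and each site $z$ of level $r$, draw $\xi_r(z)$ uniformly from $O_{r+1}$. Draw $W$ uniformly from $\mathcal U^{s_R}$. All draws are independent.

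*Dynamics.* Actions are ignored except when they are written.

1. One stage maps every state to $\xi_0$. The next $s_1$ stages write their actions.
2. For $r=1,\dots,R-1$, let $\Delta_r=s_{r+1}-s_r+i_0$, with $i_0$ from (7) for $C_0=2$. The *reading stage* of level $r$ applies
$$x\mapsto\Psi_{s_r,0}(x)+\Lambda^{-\Delta_r}\sum_z\Big(1-\frac{\|x-z\|}{\delta}\Big)_+\xi_r(z),$$
where $z$ ranges over the sites of level $r$. Each of the next $\Delta_r$ stages applies $\Psi_{s,\Lambda}$, where $s$ is the number of actions written so far. The first $s_{r+1}-s_r$ of these stages then also write their action.
3. The last stage, which we call the reading stage of level $R$, applies $x\mapsto(\delta-\|x-z_R(W)\|)_+\mathbf e$.

Here $z_r(w)$ is the state on arrival at the reading stage of level $r$ when the written actions are $w$. The offset from the current address always stays in the ball where $\Psi_{s,\Lambda}$ is a dilation. Writing $w|s$ for the prefix of length $s$, we therefore have
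$$z_1(w)=[w|s_1]+\xi_0,\qquad z_{r+1}(w)=[w|s_{r+1}]+\xi_r(z_r(w)).\tag{9}$$

The bumps in step 2 lie where $\Psi_{s_r,0}$ is constant. Their slope is at most $2\Lambda^{-\Delta_r}m^{(\sigma-s_{r+1})/d}$, which is at most $1$ by (7) and (8). So we have defined a needle problem. Its length is $s_R+O(R)$, and $\lambda^{-1}\log(1/\delta)=\mu\sigma/\nu+O(\ell)$. By (8), its duration is at most $T_R+O(\ell)$.

*Hardness.* Run the strategy on the blank problem, which is independent of $W$. A site is *probed* if an experiment evaluates its reading stage at distance less than $\delta$ from it. An entry $\xi_r(z)$ affects an outcome only if $z$ is probed.

Let $E$ be the event that some episode, or the output, begins by writing $W|s_1$. Then
$$\mathbb P(E)\le(n_e+1)m^{-s_1}\le1/4 .$$
Outside $E$, neither the episodes nor the output visit any $z_r(W)$ at level $r$, because a site determines its word.

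Let $S_r$ be the event that a single transition probes $z_r(W)$ during the first $r$ batches and, if $r\ge2$, that $z_{r-1}(W)$ is not probed during the first $r-1$ batches. Suppose that $z_R(W)$ is probed and $E$ fails. Taking the least $r$ for which $z_r(W)$ is probed during the first $r$ batches shows that some $S_r$ occurs.

To bound $\mathbb P(S_r)$, condition on all tables other than $\xi_{r-1}$, and on the entries of $\xi_{r-1}$ probed during the first $r-1$ batches. For $r=1$ there are no such entries. This conditioning determines the single transitions requested in the first $r$ batches and, for $r\ge2$, the map $z_{r-1}$. The other entries of $\xi_{r-1}$ and the word $W$ remain independent and uniform.

Fix a site $[w]+o$ of level $r$. By (9), the conditional probability that $z_r(W)$ equals this site, with its offset coming from an unprobed entry, is at most $m^{-s_r}|O_r|^{-1}=m^{-\sigma}$. Single transitions probe at most $n_s$ sites, so $\mathbb P(S_r)\le n_sm^{-\sigma}$. Altogether, the target is found with probability at most $1/4+Rn_sm^{-\sigma}\le1/2$.

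*Arbitrarily many batches.* Use one level, with $s_1=\sigma$ the least integer such that $m^\sigma\ge4(n+1)$. The target is then uniform among $m^\sigma$ sites and independent of the blank problem. The experiments and the output meet at most $2n+1$ sites, however they are chosen, so the family is hard. Its duration is $\sigma+\mu\sigma/\nu+O(\ell)=(\log n)/\kappa+O(\ell)$. ∎

### 4.4 Lower bound when episodes dominate

The second construction runs many combination locks in parallel, so that the episodes must be spread among them. The gap between success and failure is amplified at nearly the rate $L$. To leave room for this, the set of locks is folded onto smaller and smaller sets.

**Lemma 4.13 (Folded locks)**
*If $n_e\ge n_s$ and $R\le R_0$, there is a hard family of duration at most $T_R+O(\ell)$.*

**Proof.** *Parameters.* Let $j_R$ be the least integer with $m^{dj_R}\ge4(R+1)(n_s+1)$. Let $\sigma$ be the least integer with $\sigma\ge dj_R$ and $m^\sigma\ge4R(R+1)n$. Put $j_r=\lfloor q\sigma/d+pj_{r+1}\rfloor$ for $1\le r<R$, and $j_0=j_1$. Then $\sigma/d\ge j_0\ge\dots\ge j_R$, and
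$$0\le(\sigma-dj_r)-\frac\mu\lambda(j_r-j_{r+1})\le O(1)\quad(1\le r<R),\qquad j_1\le(1-p^{R-1})\frac\sigma d+p^{R-1}j_R.\tag{10}$$

*Cells.* The cells of level $r$ are the elements of $V_r=\{0,\dots,m^{j_r}-1\}^d$. Cells of different levels are regarded as distinct. Let $\varphi_r:V_{r-1}\to V_r$ act on each coordinate through the zigzag sequence
$$0,1,\dots,m^{j_r}-1,\;m^{j_r}-1,\dots,1,0,\;0,1,\dots$$
Each cell of $V_r$ has $N_r=|V_{r-1}|/|V_r|$ preimages. The *class* of a cell is its image in $V_R$ under the remaining folds.

For $r=1,\dots,R$, give each $v\in V_{r-1}$ a *flag* $\chi_v\in\{0,1\}$, equal to $1$ with probability $1/N_r$. Give each $v\in V_r$ a uniform *key* in $\mathcal U^{\Delta_r}$, where $\Delta_r=\sigma-dj_{r-1}+i_0$ and the constant $i_0$ is fixed below. Draw $W$ uniformly from $V_R$. All draws are independent.

*Dynamics before rescaling.* Take $g=O(K)$ large enough that the points of $g\mathbb Z^d$ are at least $3K$ apart and $|\mathbf e|_\infty\le g/4$. We call the state $gv+\mathbf e$ *alive* in cell $v$, and the state $gv$ *dead*.

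Phase $0$ maps every state to $\mathbf e$, and then uses $dj_0$ translations to let the actions select a cell of $V_0$, digit by digit. Phase $r=1,\dots,R$ has two parts.

- A *gate stage* applies
$$x\mapsto\hat\varphi_r(x)+\sum_{v\in V_{r-1}}\chi_v\,(1-\|x-gv-\mathbf e\|)_+\,\mathbf e .$$
Here $\hat\varphi_r$ acts coordinatewise. It equals $g\varphi_r(v)$ when $|x-gv|_\infty\le g/4$, is affine between these plateaus, and is constant beyond them. The state moves to cell $\varphi_r(v)$, and it is alive there exactly when it was alive and $\chi_v=1$. This map is $C_0$-Lipschitz for a constant $C_0\ge1$. We take $i_0$ from (7) for this $C_0$.
- Then come $\Delta_r$ *lock stages*. At the $i$-th, the map for action $u$ is the identity, except around cells $v\in V_r$ whose key does not have $u$ as its $i$-th letter. There, Lemma 4.8 is used inside $B(gv,K)$ to send $B(gv,1)$ to $gv$. This map is $(1-1/K)^{-1}$-Lipschitz. A wrong action kills the state, and dead states stay dead.

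The last stage applies $x\mapsto(1-\|x-gW-\mathbf e\|)_+\mathbf e$.

*Rescaling.* Multiply the state at time $t$ by a scale $\eta_t$. The ratio $\eta_{t+1}/\eta_t$ is $\Lambda$ at lock stages, $1/C_0$ at gate stages, and $1$ otherwise. The final scale is $\delta=1/(gm^{j_R})$. All maps become $L'$-Lipschitz.

By (7) and (10), phase $r$ multiplies the scale by
$$\Lambda^{\Delta_r}/C_0\ge L^{\sigma-dj_{r-1}}\ge m^{j_{r-1}-j_r}.$$
By backward induction, the scale is at most $1/(gm^{j_r})$ while the state is in a cell of level $r$. So all trajectories stay in the unit ball.

By (10), the length is at most $\sigma+\frac\mu\lambda(j_1-j_R)+O(R)$. Also $\lambda^{-1}\log(1/\delta)=\frac\mu\lambda j_R+O(\ell)$. The duration is therefore at most
$$\sigma+\frac\mu\lambda j_1+O(\ell)\le T_R+O(\ell).$$

*Reachability.* An action sequence *completes* $v\in V_r$ if it is alive in $v$ at the end of phase $r$. Let $\zeta_r$ be the probability that a given cell of level $r$ can be completed. Then $\zeta_0=1$. Every lock can be opened, and distinct preimages depend on disjoint sets of flags, so
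$$\zeta_r=1-\Big(1-\frac{\zeta_{r-1}}{N_r}\Big)^{N_r}\ge1-e^{-\zeta_{r-1}}\ge\frac{\zeta_{r-1}}{1+\zeta_{r-1}} .$$
Hence $\zeta_R\ge1/(R+1)$. Our family is the distribution above, conditioned on the event that $W$ can be completed.

*Hardness.* We first work without this conditioning, on the blank problem. A single transition made after phase $0$ *touches* the class of $v$ if, before rescaling, it is made within distance $K$ of $gv$, with $v$ a cell of the level concerned. It touches at most one class, and its outcome depends on no flag or key of any other class.

Phase $0$ is not random, so the policy of an episode determines its cells and its class. Call an episode *counted* if its class was not touched in an earlier batch. Let $A_r\subset V_r$ be the set of cells completed by counted episodes during the first $r$ batches, with $A_0=\emptyset$. We claim that
$$\mathbb E|A_r|\le\frac{\mathbb E|A_{r-1}|}{N_r}+\frac{n_e}{N_r\,m^{\Delta_r}}.\tag{11}$$

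Call $v'\in V_r$ *exposed* if $v'=\varphi_r(v)$ for some $v\in A_{r-1}$ with $\chi_v=1$. We first show that the event $v\in A_{r-1}$ does not depend on $\chi_v$. The runs with $\chi_v=0$ and $\chi_v=1$ make the same requests up to and including the first batch in which $v$ is completed or its class is touched. Completion of $v$ in that batch does not involve $\chi_v$. After that batch, either $v$ has been completed by a counted episode or no further episode of its class is counted. So the two runs agree on the event, and the expected number of exposed cells is at most $\mathbb E|A_{r-1}|/N_r$.

A cell $v'\in A_r$ that is not exposed must be completed by a counted episode of batch $r$, coming from some $v\notin A_{r-1}$. Condition on the outcomes of the first $r-1$ batches. They determine $A_{r-1}$, the exposed cells, and the episodes of batch $r$.

Consider a counted episode of batch $r$ with $v\notin A_{r-1}$ and $v'$ not exposed. Its class was untouched, so all earlier episodes of that class were counted. None of them completed $v$ or entered $v'$ alive. Thus $\chi_v$ and the key of $v'$ have not affected any earlier outcome, and they retain their original joint distribution. While the episode is alive, what it observes does not depend on flags or keys, so it tries one predetermined key. It therefore completes $v'$ with probability at most $N_r^{-1}m^{-\Delta_r}$. This proves (11).

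Divide (11) by $|V_r|$ and use $|V_{r-1}|m^{\Delta_r}\ge m^\sigma$. This gives $\mathbb E|A_R|/|V_R|\le Rn_em^{-\sigma}$.

The target can be found only if $W\in A_R$, or $W$ is touched, or $W$ is the class of the output. Since $W$ is independent of the blank problem, this has probability at most
$$\frac{Rn_e}{m^\sigma}+\frac{n_s+1}{|V_R|}\le\frac1{2(R+1)} .$$
Conditioning on an event of probability at least $1/(R+1)$ raises it to at most $1/2$. ∎

### 4.5 Proofs of the main results

**Proof of Theorem 4.2.** Suppose that $T\le T_R-C\ell$. Then $T=O(\log n)$, and Lemma 4.7 gives $H-T\ge(C-O(1))\ell$. For large $C$, Lemma 4.6 bounds the regret by $2L_\rho T^2L^{T-H}\le\varepsilon$.

For the second claim, there is always a hard family of duration at most $T_R+O(\ell)$. When $R\le R_0$ it comes from Lemma 4.12 or Lemma 4.13. When $R>R_0$ it comes from the second part of Lemma 4.12.

Embed this family by Lemma 4.10. Any $R$-batch strategy for the resulting systems induces one for the needle problems with the same budget. Its output therefore earns nothing with probability at least $1/2$, and by averaging this holds for one fixed system in the family. On that system, some sequence earns a positive constant at every time $t\ge T_R+O(\ell)$. For large $C$, its return exceeds $\varepsilon$. ∎

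**Proof of Corollary 4.3.** Since $\kappa=q\mu=p\nu$, equation (5) gives
$$\frac{\kappa T_R}{\log n}=\begin{cases}1-q^R,&n_e=0,\\ 1-p^R,&n_s=0,\\ 1,&n_e=n_s.\end{cases}$$
These ratios lie in $[\min(p,q),1]$. Apply Theorem 4.2 with $\log n$ equal to the value in the table, plus or minus a large multiple of $\log T$. The fully adaptive column follows because the constants do not depend on $R$. ∎

**Proof of Theorem 4.4.** Let $s=\lfloor\mu^{-1}\log(n/(2\log n))\rfloor$. Except with probability $m^s\exp(-nm^{-s})\le1/n$, every word of length $\min(s,T)$ begins some episode. The nearest-neighbour model is then exact during the first $\min(s,T)$ stages.

Let $\delta=C_2(\log n/n)^{1/d}$. By convexity, a ball of radius $\delta$ centred in $\mathcal X$ contains at least a fraction $(\delta/\operatorname{diam}\mathcal X)^d$ of the volume of $\mathcal X$. For large $C_2$, take a union bound over the actions and a $\delta$-net. Except with probability $1/n$, every state is then within $2\delta$ of a sampled state for every action.

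On both events, the induction of Lemma 4.6 shows that the reward error is zero for $t<s$ and at most $2\delta L_\rho\sum_{i=0}^{t-s}L^i$ for $t\ge s$. The regret is therefore $O(\delta L^{T-s})$, which is (6). The exponent in (6) equals $\lambda/\kappa$, which gives the last claim. ∎

**Proof of Corollary 4.5.** Build the model of Section 3 with $T=H$, maximize its discounted return, and continue with arbitrary actions. By Lemma 4.6 and $\gamma L\ge1$, the regret is at most
$$2L_\rho\sum_{t<H}(t+1)\gamma^tL^{t-H}+\frac{\gamma^H}{1-\gamma}=O(H^2\gamma^H).$$
Since $H=T_R+O(\ell)$, this gives the upper bound.

In the systems of Lemma 4.10, the stages after $\tau$ reveal nothing new, so the lower-bound argument applies to episodes of any length. With probability at least $1/2$ the output earns nothing, while the optimal discounted return is at least $\gamma^{T_R+O(\ell)}$. ∎
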